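# A Sharp Loss Threshold for Mode Collapse in GFlowNets, with Optimal Loss-to-TV Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained on local balance conditions, and small violations can accumulate along a trajectory. Lei et al. (2026) show that a detailed balance loss of at most $c^2$ on every edge gives total variation (TV) error at most $1-e^{-2Lc}$ at depth $L$. We determine how far this can be improved by choosing the state graph and the backward policy. For graded graphs with in-degree at most $a$ and out-degree at most $b$, where $2\le a\le b$, there is a sharp threshold
$$c_*=\frac{\log a\,\log b}{2\log(ab)}.$$
Above it, every graph and backward policy permits collapse onto a set of vanishing target mass. Below it, some graphs exclude collapse for flat rewards at arbitrarily large depth. We also find the best possible loss-to-TV bound, up to constants, for every reward without a dominant object. The depth is replaced by the spread of the logarithm of the reward rank. On $n$-bit objects this improves $cn$ to $c$ for a constant reward and to $c\sqrt n$ for a product reward. With flow matching or a learned backward policy, both improvements are impossible and the threshold is zero.

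## 1 Introduction

GFlowNets build an object through a sequence of decisions, with the goal of sampling it in proportion to a reward (Bengio et al., 2021). Flow matching (FM) and detailed balance (DB) reduce this goal to one equation per state or per edge (Bengio et al., 2023). A trained network satisfies these equations only approximately.

Lei et al. (2026, Theorem 3.5) quantify the consequence. If all FM losses or all DB losses are at most $c^2$, and trajectories have at most $L$ transitions, then the sampler $P_T$ and the target $\pi$ satisfy
$$\mathrm{TV}(P_T,\pi)\le 1-e^{-2Lc}.\tag{1}$$
A bounded-degree graph that generates $n$-bit objects has $L=\Omega(n)$. Thus (1) asks for a loss of order $1/n^2$, and at any fixed loss it tends to one. The designer, however, chooses the state graph and may fix the backward policy. This leads to our question: *how much local error can a GFlowNet tolerate when these choices are made as well as possible?*

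A mixing backward policy exposes different objects to nearly the same errors, and a common error disappears on normalization. Bounded degrees limit how quickly this can happen. We prove matching bounds on both effects. Our contributions are:

1. We find the exact loss threshold for mode collapse in terms of the degrees. The lower bound covers all graded graphs, backward policies and depths, and all rewards whose largest atom is small.
2. We characterize the optimal loss-to-TV bound reward by reward. It is attained by a graph of degree two that depends only on the ranking of the objects and on the median rank.
3. We show that these gains require a fixed backward policy, which separates DB from FM.

## 2 Preliminaries

**Notation.** An *environment* is a finite directed acyclic graph together with a backward policy $P_B(s\mid s')$ that is positive on its edges $s\to s'$. There is one source $s_0$. The sinks form the set $\mathcal X$ of terminal states, and we omit the auxiliary final state. The environment is *graded* if all complete trajectories have the same length $L$, as in the generation of fixed-length sequences. The *height* of a state is then the number of steps that remain from it.

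A reward $R:\mathcal X\to(0,\infty)$ defines the target $\pi\propto R$. Let $\pi_{\max}=\max_x\pi(x)$. The ideal law of a trajectory $\tau$ ending at $x$ is
$$\mu(\tau)=\pi(x)P_B(\tau\mid x).$$
Write $\mu(s)$ for the probability of visiting $s$. The law $\mu$ is Markov, with forward kernel $f(s'\mid s)=\mu(s')P_B(s\mid s')/\mu(s)$. Logarithms are natural unless a base is shown.

**Training Objectives.** A DB network consists of a forward policy $P_F$ and a positive state flow $F$ with $F=R$ on $\mathcal X$. Its loss on an edge is $r(s,s')^2$, where
$$r(s,s')=\log\frac{F(s)P_F(s'\mid s)}{F(s')P_B(s\mid s')}$$
is the *residual*. An FM network consists of positive edge flows and samples in proportion to them. Its loss at a state other than $s_0$ is the squared logarithm of inflow over outflow, with outflow $R(x)$ at a terminal state $x$.

**Worst-Case TV Error.** Let $P_T$ be the terminal law of $P_F$. For a given environment and reward, define
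$$\mathrm{Err}(c)=\sup\{\mathrm{TV}(P_T,\pi):\ |r|\le c\text{ on every edge}\}.$$
This is the best guarantee that a uniform DB loss bound of $c^2$ can provide. By *mode collapse* we mean that, along a sequence of instances, $P_T$ puts mass tending to one on a set whose target mass tends to zero.

## 3 On the Accumulation of Local Errors in GFlowNets

Section 3.1 locates the threshold for collapse (Theorems 3.2 and 3.3). Section 3.2 finds the optimal error at small loss (Theorem 3.5). Section 3.3 treats free backward policies, and Section 3.4 compares the resulting rates. All proofs are in Appendix A.

### 3.1 A Sharp Threshold for Mode Collapse

We start from the telescoping identity behind (1), together with its converse.

**Lemma 3.1** (Residuals as edge weights). *Every real function $r$ on the edges is the residual of a DB network. For any network with residual $r$,*
$$P_F(\tau)\propto\mu(\tau)\exp\sum_{e\in\tau}r(e).$$
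*Consequently $P_T(x)\propto\pi(x)h(x)$, where*
$$h(s_0)=1,\qquad h(s')=\sum_sP_B(s\mid s')\,e^{r(s,s')}h(s).\tag{2}$$
*If $r(s,s')=r(s')$ depends only on $s'$, the same sampler is an FM network with loss $r(s')^2$ at $s'$.*

For real $a,b>1$, put
$$c_*(a,b)=\frac12\Big(\frac1{\log a}+\frac1{\log b}\Big)^{-1}.$$

**Theorem 3.2** (Collapse above the threshold). *Let $a,b>1$ and $c>c_*(a,b)$. There are $C,\kappa>0$, depending only on $a,b,c$, with the following property. Take any graded environment with in-degrees at most $a$ and out-degrees at most $b$, and any reward. Then some network with DB loss at most $c^2$ on every edge, and some $A\subseteq\mathcal X$, satisfy*
$$\pi(A)\le C\pi_{\max}^{\kappa},\qquad P_T(A)\ge1-C\pi_{\max}^{\kappa}.$$

The intuition is as follows. Consider a typical state that carries a small share $\rho$ of the flow. Its ancestors carry a small share for about $\log_b(1/\rho)$ layers, and its descendants do so for about $\log_a(1/\rho)$ layers. Residuals can favor this region by a factor $e^{2c}$ in each layer. The total gain exceeds $1/\rho$ exactly when $c>c_*$.

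On suitable graphs, no other choice of residuals causes collapse at a smaller loss.

**Theorem 3.3** (No collapse below the threshold). *Let $2\le a\le b$ be integers and $0<c<c_*(a,b)$. Put $p=1+\frac{\log a}{\log b}$ and $q=1+\frac{\log b}{\log a}$. There are a constant $C=C(a,b,c)$ and graded environments with in-degrees at most $a$, out-degrees at most $b$, arbitrarily large $|\mathcal X|$ and depth $O(\log|\mathcal X|)$, such that the following holds. For the constant reward, every network with DB loss at most $c^2$ on every edge satisfies*
$$\|P_T/\pi\|_{L^q(\pi)}\le C.$$
*In particular, $P_T(A)\le C\pi(A)^{1/p}$ for all $A$, and $\mathrm{Err}(c)\le1-1/(1+C^2)$.*

When both degrees equal $d$, the threshold is $c_*=\frac14\log d$. For $d=2$ this is a DB loss of about $0.030$, whatever the size of the problem.

### 3.2 The Optimal Link Between Local Loss and TV Error

Order the terminal states so that $\pi(x_1)\ge\pi(x_2)\ge\cdots$. Let $K$ be the size of the smallest top-$K$ set that holds at least half of the target mass.

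**Definition 3.4** (Rank spread). For $\varepsilon\ge0$, let
$$S(\varepsilon)=\sum_i\pi(x_i)\max\{i/K,\ K/i\}^{\varepsilon}-1.$$

To first order, $S(\varepsilon)$ equals $\varepsilon\,\mathbb E_\pi|\log(i/K)|$. It measures how many orders of magnitude of rank share the target mass.

**Theorem 3.5** (Optimal loss-to-TV bound). *Let $R$ be any reward with $\pi_{\max}\le1/2$.*

***Lower bound.*** *Every environment on $\mathcal X$, graded or not, whose in-degrees and out-degrees are at most $d$ satisfies, for $0<c\le1$,*
$$\mathrm{Err}(c)\ge\frac1{44}\min\Big\{1,\ c+S\Big(\frac{c}{2\log(2d+1)}\Big)\Big\}.$$

***Upper bound.*** *There is a graded environment on $\mathcal X$, with in-degrees and out-degrees at most $2$ and depth $O(\log|\mathcal X|)$, such that for all $c>0$,*
$$\mathrm{Err}(c)\le C\big(c+S(Cc)\big).$$
*Here $C$ is an absolute constant. The environment depends on $R$ only through the ordering and $K$.*

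For fixed $d\ge2$, the optimal error is therefore $\min\{1,c+S(c)\}$, up to constant factors in the value and in $c$. Neither the depth nor the number of objects appears.

### 3.3 The Role of a Fixed Backward Policy

Bound (1) holds for all backward policies at once. In that generality, the choice of graph cannot prevent accumulation.

**Proposition 3.6** (Free backward policies). *Take a graded graph with out-degrees at most $b\ge2$ and a reward with $\pi_{\max}\le1/2$. Let $c>0$. The supremum of $\mathrm{TV}(P_T,\pi)$ over FM networks with all losses at most $c^2$ is at least*
$$\max\Big\{\frac1{16}\min\Big\{1,\ c\Big\lfloor\log_b\frac1{2\pi_{\max}}\Big\rfloor\Big\},\ \ 1-C\pi_{\max}^\kappa\Big\},$$
*where $C,\kappa>0$ depend only on $b$ and $c$. The same holds for DB networks when $P_B$ may vary.*

### 3.4 Implications for GFlowNet Design

**Corollary 3.7** (Rates on $n$-bit objects). *Fix $d\ge2$, and let $\mathcal X=\{0,1\}^n$ with $n$ large. For $0<c\le1$, the best worst-case TV error over graded graphs with degrees at most $d$ has the following order.*

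| Reward | FM, or DB with free $P_B$ | DB with the best fixed $P_B$ |
|---|---|---|
| $R(x)=1$ | $\min\{1,cn\}$ | $c$ |
| $R(x)=e^{x_1+\dots+x_n}$ | $\min\{1,cn\}$ | $\min\{1,c\sqrt n\}$ |

A fixed small TV error thus requires a uniform FM loss of order $1/n^2$. With DB and a well-chosen fixed backward policy, a loss of order $1/n$ suffices for the product reward, and a constant loss suffices for the constant reward. Learning $P_B$ can speed up training (Malkin et al., 2022), but it can reduce what the loss value alone certifies.

## 4 Related Work

**Theoretical Analysis of GFlowNets.** The closest result is (1), due to Lei et al. (2026). Silva et al. (2025) study how flow imbalances affect the terminal law. Hu et al. (2026) bound the symmetric KL divergence in terms of the expected loss, by comparing trajectory distributions. Brunswic (2026) bounds TV error by difference losses, with constants that do not involve the policy, and relates mixing of the backward chain to the speed of training. These error bounds add up violations over all layers. We show that, for uniform log-ratio losses, the backward policy also changes what a given loss certifies, and we optimize over environments.

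**Adversarial Random Walks.** Bounded perturbations of a random process go back to Santha and Vazirani (1986) and to the biased walks of Azar et al. (1996). That expansion limits their effect is known. Doron et al. (2023) show that walks on lossless expanders driven by weak random sources accumulate entropy, using an $\ell_q$ norm as a potential. Our proof of Theorem 3.3 also tracks such a norm. Olesker-Taylor et al. (2024) show that a $d$-regular expander keeps a spectral gap when adjacent edge weights have ratio near one, and can lose it at ratio $2d$.

Our perturbations differ from both models. They are normalized globally, so a forward transition can be far from its ideal value even when all residuals are small. For this model we obtain the exact threshold over all graded graphs and backward policies with the given degrees.

**Techniques.** Weights that are exponential in graph distance, used in our lower bound for Theorem 3.5, appear in Azar et al. (1996) and Olesker-Taylor et al. (2024). The variance recursion in its upper bound is a simple form of Feynman–Kac stability (Del Moral, 2004). Lemma A.1 combines orientations of sparse graphs, used for eigenvalue bounds by Hayes (2006), with the splitting of a path at a turning point, as in Haagerup (1979). A spread of log-probabilities plays an analogous role as an obstruction in entanglement transformations (Hayden and Winter, 2003).

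## 5 Conclusion and Discussion

With a fixed backward policy, the depth in (1) can be replaced by the rank spread and by nothing smaller. For flat rewards, the largest loss at which collapse can be excluded is determined by the two degrees.

The constructions are extremal examples, and we do not claim that they are easy to train. The graph in Theorem 3.5 uses the ranking of the objects, and Remark A.2 shows that some knowledge of the reward is necessary. Like (1), our guarantees assume a loss bound on every edge. Two cases of the threshold problem remain open. Theorem 3.2 is proved only for graded graphs, and for $a>b$ our results only place the threshold between $c_*(b,b)$ and $c_*(a,b)$.

## A Proofs of Propositions and Theorems

### A.1 Proof of Lemma 3.1

Given $r$, set $F=R$ on $\mathcal X$. In reverse topological order, define
$$F(s)=\sum_{s'}F(s')P_B(s\mid s')e^{r(s,s')},$$
and let $P_F(s'\mid s)$ be the corresponding summand divided by $F(s)$. This network has residual $r$.

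For any network with residual $r$, telescoping gives
$$F(s_0)P_F(\tau)=R(x)P_B(\tau\mid x)\exp\sum_{e\in\tau}r(e).$$
Summing over trajectories that end at $x$ gives (2).

If $r$ depends only on $s'$, use the edge flows $F(s)P_F(s'\mid s)$. The inflow at $s'$ is $F(s')e^{r(s')}$ and the outflow is $F(s')$. ∎

### A.2 Proof of Theorem 3.2

Put $\alpha=\log a$, $\beta=\log b$ and $H=\log(1/\pi_{\max})$. After decreasing $c$, we may assume $\frac{\alpha\beta}{\alpha+\beta}<2c<\beta$. Let $\theta=e^{2c}$. Choose $\gamma\in(0,2c)$ so small that
$$\eta:=2c-\frac{4\gamma}3-(\beta-2c+2\gamma)\frac{\alpha+4\gamma}{\beta}>0.\tag{3}$$
This is possible because at $\gamma=0$ the expression equals $(2c(\alpha+\beta)-\alpha\beta)/\beta$. We may assume that $H$ is large in terms of $a,b,c$, since the other cases follow by enlarging $C$.

**Step 1: a criterion for collapse.** Let $\psi(y)=y+(\theta-1)(y-1)_+$. For $A\subseteq\mathcal X$ and $\Lambda\ge1$, define a nonnegative function $Y$ by
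$$Y(x)=\Lambda\mathbf 1_A(x)\quad(x\in\mathcal X),\qquad Y(s)=\sum_{s'}f(s'\mid s)\,\psi(Y(s'))\quad(s\notin\mathcal X).\tag{4}$$
Let $w(s)=\theta$ if $Y(s)>1$, and $w(s)=1$ otherwise. Then $\psi(Y(s))-1=w(s)(Y(s)-1)$. Iterating (4) gives
$$Y(s_0)-1=\mathbb E_\mu\Big[(\Lambda\mathbf 1_A(x)-1)\prod_{s\in\tau,\ s\ne s_0}w(s)\Big].$$
Take the residual $r(s,s')=\log w(s')-c\in\{-c,c\}$. All trajectories have the same length, so Lemma 3.1 gives $P_F(\tau)\propto\mu(\tau)\prod w(s)$. Therefore
$$Y(s_0)\ge1\quad\Longrightarrow\quad P_T(A)\ge1/\Lambda.\tag{5}$$

**Step 2: choosing a state.** Write $t_k$ for the state of a trajectory at height $k$. Let $B_k$ be the event that at least one of the following holds:

- the $P_B$-probability of the segment from $t_0$ back to $t_k$ is less than $e^{-\gamma k}a^{-k}$;
- for some $0\le i<k$, the $f$-probability of the segment from $t_k$ to $t_i$ is less than $e^{-\gamma k}b^{-(k-i)}$.

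Given $t_0$, there are at most $a^k$ segments of the first kind. Given $t_k$ and $i$, there are at most $b^{k-i}$ of the second kind. Hence $\mu(B_k)\le(k+1)e^{-\gamma k}$.

Put $E_j=\bigcup_{j\le k\le L}B_k$ and $j_0=\lfloor H/(\alpha+\beta+6\gamma)\rfloor$. We have $j_0\le L$, because $b^L\ge|\mathcal X|\ge e^H$. Since $H$ is large, $\mu(E_j)\le e^{-2\gamma j/3}$ for all $j\ge j_0$.

Call a state $v$ of height $j\ge j_0$ *bad* if $\mu(E_j\mid t_j=v)>e^{-\gamma j/3}$. By Markov's inequality, $t_j$ is bad with probability at most $e^{-\gamma j/3}$. A union bound shows that some trajectory lies outside $E_{j_0}$ and visits no bad state. Fix one, and put $I_k=-\log\mu(t_k)$ along it.

Since $\pi(t_0)\ge\mu(t_{j_0})e^{-(\beta+\gamma)j_0}$, we have
$$I_{j_0}\ge H-(\beta+\gamma)j_0>(\alpha+4\gamma)j_0.$$
Also $I_L=0$. Let $j>j_0$ be the first index after $j_0$ with $I_j\le(\alpha+4\gamma)j$. Set $v=t_j$ and $I=I_j$. From $\mu(t_{j-1})\ge\mu(v)e^{-\gamma j}/b$ we get
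$$I\ge I_{j-1}-\gamma j-\beta>(\alpha+4\gamma)(j-1)-\gamma j-\beta.$$
Put $\delta=e^{-\gamma j/3}$, which is at most $1/2$. As $j$ is large and $v$ is not bad,
$$(\alpha+2\gamma)j\le I\le(\alpha+4\gamma)j,\qquad\mu(E_j\mid t_j=v)\le\delta.\tag{6}$$
From now on, call a trajectory *good* if it passes through $v$ and lies outside $E_j$.

**Step 3: the gain after $v$.** Choose
$$A=\{x:\ \mu(t_j=v\mid t_0=x)\ge e^{-(\alpha+\gamma)j}\},\qquad\Lambda=\frac{1+\delta}{1-\delta}.$$
By (6), $\pi(A)\le\mu(v)e^{(\alpha+\gamma)j}\le e^{-\gamma j}\le\delta$. Every good trajectory ends in $A$, so $\mu(t_0\in A\mid t_j=v)\ge1-\delta$. We have $\psi(y)-1\ge\theta(y-1)$ for all $y$. Applying (4) $j$ times gives
$$Y(v)-1\ge\theta^j\big(\Lambda(1-\delta)-1\big)=\delta\theta^j.\tag{7}$$

**Step 4: the gain before $v$.** Put $\lambda=\theta e^{-\gamma}$. Choose a constant $y_*\ge2$ such that $\psi(y)\ge\lambda y$ for $y\ge y_*$. Define
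$$k=\min\{L-j,\ \lceil I/\beta\rceil\},\qquad y_i=\delta\theta^j\lambda^ib^{-i}e^{-\gamma(j+i)}.$$
For $0\le i\le k$, (3) and (6) give
$$\log y_i=\Big(2c-\frac{4\gamma}3\Big)j-(\beta-2c+2\gamma)i\ \ge\ \eta j-(\beta+2\gamma).$$
Hence $y_i\ge y_*$, because $j$ is large.

On a good trajectory, let $p_i$ be the $f$-probability of the segment from $t_{j+i}$ to $v$. Then $p_i\ge e^{-\gamma(j+i)}b^{-i}$. Start from (7) and keep a single term of (4) at each step. By induction on $i$,
$$Y(t_{j+i})\ge\delta\theta^j\lambda^ip_i\ge y_i\ge y_*\qquad(0\le i\le k).\tag{8}$$
If $k=L-j$, this already gives $Y(s_0)\ge1$.

Otherwise $k=\lceil I/\beta\rceil$, so $\mu(v)\ge b^{-k}$. Write $\psi(Y(s))=g(s)Y(s)$ with $g\ge1$, taking $g=1$ where $Y=0$. By (8), $g(t_{j+i})\ge\lambda$ for $0\le i<k$ on every good trajectory. Iterating (4) and keeping only the good trajectories,
$$Y(s_0)=\mathbb E_\mu\Big[Y(t_j)\prod_{l=j}^{L-1}g(t_l)\Big]\ge(1-\delta)\mu(v)\,\delta\theta^j\lambda^k\ge(1-\delta)y_k\ge1.$$

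In both cases (5) gives $P_T(A)\ge1-2\delta$. Finally, $\delta\le e^{-\gamma j_0/3}=O(\pi_{\max}^\kappa)$ with $\kappa=\gamma/(3(\alpha+\beta+6\gamma))$. ∎

### A.3 Proof of Theorem 3.3

Put $\theta=e^{2c}$ and $\theta_*=e^{2c_*}$. The exponents satisfy
$$\frac1p+\frac1q=1,\qquad a^{1/p}=b^{1/q}=\theta_*,\qquad q\ge2.$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_q$ on a layer refer to its uniform probability measure.

**Lemma A.1** (A contracting block). *For each integer $T\ge1$ there is $\delta=\delta(a,b,T)>0$ with the following property. For every positive multiple $n$ of $a^T$ there is a layered multigraph on $V_0,\dots,V_T$, with $|V_i|=n(b/a)^i$, out-degree $b$ outside $V_T$ and in-degree $a$ outside $V_0$, whose operator*
$$(Bh)(w)=a^{-T}\sum_{\text{paths }u\to w,\ u\in V_0}h(u),\qquad w\in V_T,$$
*satisfies $\|Bh\|_q\le(T+1)^2\theta_*^{-T}\|h\|_q$ for every $h\ge0$ supported on at most $\delta n$ states.*

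*Proof.* **Small sets are sparse.** For each $i$, independently match the $b|V_i|$ outgoing half-edges of $V_i$ uniformly at random to the $a|V_{i+1}|$ incoming half-edges of $V_{i+1}$. There are at most $C_0n$ vertices, where $C_0=(T+1)b^T$.

Fix a set of $s\le n/2$ vertices, and fix $\lceil(1+1/T)s\rceil$ of its outgoing half-edges. Expose their partners one at a time. Each lands in the set with conditional probability at most $as/(bn-bs)\le2s/n$. So the probability that some set of size $s$ spans more than $(1+1/T)s$ edges is at most
$$\Big(\frac{eC_0n}s\Big)^s2^{bs}\Big(\frac{2s}n\Big)^{(1+1/T)s}\le\Big[C_1\Big(\frac sn\Big)^{1/T}\Big]^s,\qquad C_1=eC_02^{b+2}.$$
Choose $\delta_0\le1/2$ with $C_1\delta_0^{1/T}\le1/3$. The sum over $1\le s\le\delta_0n$ is then at most $1/2$. Fix a graph in which every set of $s\le\delta_0n$ vertices spans at most $(1+1/T)s$ edges. Put $\delta=\delta_0/C_0$.

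**Assigning edges to endpoints.** Let $\Gamma$ be the subgraph induced by the support of $h$ and its descendants. It has at most $\delta_0n$ vertices. Thus any $m$ of its edges touch at least $mT/(T+1)$ vertices.

Take $T$ copies of each edge of $\Gamma$ and $T+1$ copies of each vertex. By Hall's theorem, all edge copies can be matched to distinct copies of their endpoints. Identifying the copies gives a bipartite multigraph between the edges and the vertices of $\Gamma$. In it, each edge of $\Gamma$ has degree $T$, and each vertex has degree at most $T+1$.

By König's edge-coloring theorem, this multigraph splits into $T+1$ matchings. Each matching assigns some edges of $\Gamma$ to distinct endpoints, and each edge of $\Gamma$ is left out by exactly one matching. Hence every path $u_0\to\dots\to u_T$ in $\Gamma$ has all its edges assigned in at least one of the matchings.

**Counting paths.** Fix a matching and a fully assigned path. If an edge of the path is assigned to its head, the next edge must also be assigned to its head. So for some $i\in\{0,\dots,T\}$, the first $i$ edges are assigned to their tails and the others to their heads.

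Fix $i$ as well. Each vertex receives at most one edge. Therefore $u_0$ determines the path up to $u_i$, and $u_T$ determines the path back to $u_i$. The matrix that counts these paths is thus dominated entrywise by a direct sum of all-ones matrices, one for each $u_i$. Each has at most $a^i$ columns and $b^{T-i}$ rows. For counting measure, its $\ell_q\to\ell_q$ norm is at most
$$a^{i/p}\,b^{(T-i)/q}=\theta_*^T.$$
There are $(T+1)^2$ choices of the matching and of $i$. The factor $a^{-T}$ in $B$ and the normalization of the two measures contribute
$$a^{-T}(a/b)^{T/q}=a^{-T/p}b^{-T/q}=\theta_*^{-2T}.$$
Multiplying these three quantities proves the lemma. ∎

**The environment.** Choose $T$ with $(T+1)^2(\theta/\theta_*)^T\le1/4$, and take $\delta$ from the lemma. For a large integer $\ell$, begin with a complete $a$-ary tree that has $n_0=a^{T\ell}$ leaves. Then add $m=\lceil\log_2n_0\rceil$ blocks as follows. If the current layer has $n_i$ states, drop fewer than $a^T$ of them to leave a multiple of $a^T$, and attach a block from Lemma A.1 to the rest.

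We always have $n_i\ge n_0$. For $i<\ell$ we have $n_i=a^{T(\ell-i)}b^{Ti}$, so nothing is dropped at those steps.

Let $\mathcal X$ be the last layer, and let $P_B$ be uniform over incoming edges. Delete all states that have no path to $\mathcal X$. No surviving state loses a parent. Merge parallel edges, adding their backward probabilities. The result is graded, obeys the degree bounds and has depth $T(\ell+m)=O(\log|\mathcal X|)$.

**One block.** Let $|r|\le c$. Lift $r$ to the original multigraph, with value zero on deleted edges. Let $h$ solve (2) with $r+c$ in place of $r$. This only rescales each layer, and the edge weights now lie in $[1,\theta]$.

If $h$ and $h'$ are the input and output of a block, then $Bh\le h'\le\theta^TBh$. The operator $B$ preserves constants and means, so $\|h'\|_1\ge\|h\|_1$. Also
$$h\le\|h\|_1/\delta+h\,\mathbf 1\{h>\|h\|_1/\delta\},$$
and the last term is supported on at most a $\delta$ fraction of the layer. With $Q(h)=\|h\|_q/\|h\|_1$, Lemma A.1 gives
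$$Q(h')\le\theta^T/\delta+Q(h)/4.\tag{9}$$

**Dropping states.** By Hölder's inequality, a fraction $\xi$ of the states holds at most a fraction $\xi^{1/p}Q(h)$ of the sum of $h$. If this is at most $1/2$, dropping these states multiplies $Q$ by at most $2(1-\xi)^{1/p}\le2$.

**Induction.** Let $Q_i$ be the value of $Q$ after $i$ blocks, and put $C_2=2\theta^T/\delta$. We claim that
$$Q_i\le C_2+2^{-i}n_0^{1/p}.$$
For $i=0$, every positive function on $n_0$ points has $Q\le n_0^{1/p}$. Assume the claim for $i$. States are dropped only if $i\ge\ell$, and then $\xi\le a^T/n_0$. In that case
$$\xi^{1/p}Q_i\le a^{T/p}\big(C_2n_0^{-1/p}+2^{-\ell}\big)\le1/2$$
for large $\ell$. So (9) gives $Q_{i+1}\le C_2/2+Q_i/2$, which proves the claim.

For the constant reward, the density $\rho=P_T/\pi$ equals $h/\|h\|_1$ on $\mathcal X$. Hence $\|\rho\|_q=Q_m\le C:=C_2+1$. Hölder's inequality gives the bound on $P_T(A)$. By Cauchy–Schwarz and $q\ge2$,
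$$1-\mathrm{TV}(P_T,\pi)=\mathbb E_\pi\min\{1,\rho\}\ge\mathbb E_\pi\frac\rho{1+\rho}\ge\frac1{\mathbb E_\pi[\rho(1+\rho)]}\ge\frac1{1+C^2}.\qquad∎$$

### A.4 Proof of Theorem 3.5

**Lower bound.** Suppose that a function $\varphi\ge0$ on the states changes by at most $c$ along each edge and vanishes on a set $Z\subseteq\mathcal X$ with $\pi(Z)\ge1/2$. The residual $r(s,s')=\varphi(s')-\varphi(s)$ gives $P_T\propto\pi e^\varphi$. With $v=\mathbb E_\pi e^\varphi-1$,
$$\mathrm{Err}(c)\ge\pi(Z)-P_T(Z)=\pi(Z)\frac v{1+v}\ge\frac14\min\{1,v\}.\tag{10}$$
We use three such functions, and call the corresponding values $v_1,v_2,v_3$.

Put $D=2d+1$ and $\varepsilon=c/(2\log D)\le c$. Let $\mathrm{dist}$ denote distance in the underlying undirected graph. A ball of radius $t\ge0$ has at most $D^t$ states. Write $S(\varepsilon)=S_++S_-$, where
$$S_\pm=\sum_i\pi(x_i)\max\{1,(i/K)^{\pm1}\}^\varepsilon-1.$$

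*Large ranks.* Take $\varphi_1=c\cdot\mathrm{dist}(\cdot,\{x_1,\dots,x_K\})$. At most $KD^t$ terminal states lie within distance $t$ of this set. So the $i$-th smallest such distance is at least $\log_D(i/K)$. By the rearrangement inequality, $\mathbb E_\pi e^{\varphi_1}$ is smallest when the largest masses have the smallest distances. Therefore $v_1\ge S_+$.

*Small ranks.* Take
$$\varphi_2(s)=\max_i\Big(\varepsilon\log\frac K{2i}-c\cdot\mathrm{dist}(s,x_i)\Big)_+.$$
If $\varphi_2(s)>0$, then $s$ is within distance $\log_D\sqrt{K/(2i)}$ of some $x_i$ with $i<K/2$. The number of such states is at most $\sum_{i<K/2}\sqrt{K/(2i)}<K$. By the definition of $K$, the terminal ones have mass less than $1/2$. Moreover $e^{\varphi_2(x_i)}\ge2^{-\varepsilon}\max\{1,K/i\}^\varepsilon$. Hence
$$S_-\le2^\varepsilon(1+v_2)-1\le2v_2+c.$$

*The last step.* Since $\pi_{\max}\le1/2$, some $A\subseteq\mathcal X$ has mass in $[1/4,1/2]$. Indeed, take one atom of mass at least $1/4$ if there is one, and otherwise add atoms until the mass reaches $1/4$. The function $\varphi_3=c\mathbf 1_A$ has $v_3\ge c/4$.

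Together,
$$c+S(\varepsilon)\le v_1+2v_2+8v_3\le11\max\{v_1,v_2,v_3\},$$
and (10) gives the lower bound.

**Upper bound.** We first allow degrees bounded by an absolute constant. Means and norms on a layer refer to its uniform probability measure.

*Stages.* Friedman (2008) proved that, for even $d\ge4$ and any $\xi>0$, a random $d$-regular multigraph on $n$ vertices has all nontrivial eigenvalues at most $2\sqrt{d-1}+\xi$ in absolute value, with probability tending to one. Use $d=16$ for large $n$, and complete averaging for the remaining $n$. For every $n$ we obtain a doubly stochastic $n\times n$ matrix that has $O(1)$ nonzero entries in each row and column and has $L^2$ norm at most $1/2$ on functions of mean zero.

A *stage* joins a layer $U$ to a next layer $V$, where $|V|/|U|\in\{1/2,1,2\}$. Its operator $B$ applies the matrix above on $U$. It then averages pairs of values, keeps the values, or copies each value twice, according to the ratio. The edges are the nonzero entries of $B$, and $P_B(u\mid v)=B(v,u)$. The operator preserves constants and means, and has norm at most $1/2$ on functions of mean zero.

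Assume $c\le1/10$ and $|r|\le c$. Let $h$ solve (2). Suppose that on $U$ it has mean $m$ and $\sigma=\|h/m-1\|_2$. Use primes for the same quantities on $V$. Then $e^{-c}Bh\le h'\le e^cBh$. So $|\log(m'/m)|\le c$, and
$$\|h'-m'\|_2\le\|h'-m\|_2\le\|Bh-m\|_2+(e^c-1)\|Bh\|_2.$$
Dividing by $m'$ gives
$$\sigma'\le e^c\big(\sigma/2+(e^c-1)(1+\sigma)\big).$$
If $\sigma\le4c$, the right side is at most $1.11\,(2c+1.06\cdot1.4\,c)\le4c$. Since $\sigma=0$ at the source,
$$\|h/m-1\|_2\le4c\tag{11}$$
on every layer reached from the source by a chain of stages.

*The graph.* Let $J=\lfloor\log_2|\mathcal X|\rfloor$ and $X_j=\{x_i:2^j\le i<2^{j+1}\}$ for $0\le j\le J$. Let $j_*$ be the index with $x_K\in X_{j_*}$, and put $\Delta_j=|j-j_*|$.

From the source, build a trunk of $j_*$ doubling stages followed by $J$ stages of constant size. Call its last $J+1$ layers $U_J,\dots,U_0$, in that order. For each $j\ne j_*$, attach to $U_{\Delta_j}$ a branch of $\Delta_j$ doubling or halving stages that ends in a layer of size $2^j$. For $j=j_*$, the end layer is $U_0$.

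Identify $X_j$ with a subset of the $j$-th end layer, and delete all states that have no path to $\mathcal X$. The graph is graded, with depth $j_*+J$. At most three stages leave any layer, so the degrees are bounded. Deletion removes no parent of a surviving state. We may therefore analyze $h$ on the full layers, setting $r=0$ on deleted edges.

*The error.* Let $m_j$ be the mean of $h$ on the $j$-th end layer, and put $m=m_{j_*}$. That layer and $U_0$ are both $\Delta_j$ stages after $U_{\Delta_j}$. Hence $|\log(m_j/m)|\le2c\Delta_j$. For $j\ge1$, (11) and the ordering of the masses give
$$\sum_{x\in X_j}\pi(x)\Big|\frac{h(x)}{m_j}-1\Big|\le\pi(x_{2^j})\,2^j\cdot4c\le8c\,\pi(X_{j-1}).$$
For $j=0$ the sum is zero, as that layer has one state.

For any positive $g$, the law $\pi g/\mathbb E_\pi g$ is within TV distance $\mathbb E_\pi|g-1|$ of $\pi$, by the triangle inequality. Apply this to $g=h/m$, using
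$$\Big|\frac hm-1\Big|\le\Big|\frac{m_j}m-1\Big|+\frac{m_j}m\Big|\frac h{m_j}-1\Big|\quad\text{on }X_j.$$
With $G=\sum_j\pi(X_j)e^{2c\Delta_j}$, we obtain
$$\mathrm{TV}(P_T,\pi)\le G-1+8ce^{2c}G\le(1+10c)G-1.$$
For $x_i\in X_j$ we have $\Delta_j\le1+|\log_2(i/K)|$. Thus $G\le e^{2c}(1+S(3c))$. Since $(1+10c)e^{2c}\le1+15c$ for $c\le1/10$,
$$\mathrm{Err}(c)\le15c+3S(3c).\tag{12}$$
For $c>1/10$, (12) holds trivially.

*Degree two.* Replace the outgoing edges of each state by a binary out-tree, and its incoming edges by a binary in-tree. Give all these trees one fixed depth, allowing unary nodes. Each original edge becomes a path of one fixed length $\ell=O(1)$. Choose $P_B$ on the in-trees to reproduce the original backward probabilities. The residuals along such a path sum to at most $\ell c$ in absolute value. By Lemma 3.1, (12) holds for the new environment with $\ell c$ in place of $c$ on the right. ∎

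**Remark A.2** (No environment suits all rewards). In any environment with degrees at most $d$ and $|\mathcal X|\ge3$, some two terminal states $x,x'$ are at distance at least $\log_D|\mathcal X|$. Choose a target with $\pi(x)=1/2$ and $\pi(x')=1/4$. Applying (10) to $\varphi=c\cdot\mathrm{dist}(\cdot,x)$ gives $\mathrm{Err}(c)\ge\frac1{16}\min\{1,c\log_D|\mathcal X|\}$.

### A.5 Proof of Proposition 3.6

Choose one parent for each state other than $s_0$. The resulting paths from the source to $\mathcal X$ form a tree. This is a graded environment with in-degree one. We describe two residuals on it.

For the first, choose a real $a>1$ so close to one that $c_*(a,b)<c$. Theorem 3.2 gives TV error at least $1-C\pi_{\max}^\kappa$. The residual in its proof depends only on the head of each edge.

For the second, let $j=\lfloor\log_b(1/(2\pi_{\max}))\rfloor$, which is at most $L$. Each subtree rooted at height $j$ has target mass at most $b^j\pi_{\max}\le1/2$. Some union of these subtrees therefore has mass in $[1/4,1/2]$. Put $r(s')=c$ at all proper descendants of their roots, and $r(s')=0$ elsewhere. This multiplies the weight of the union by $e^{cj}$. The calculation in (10), with $v\ge cj/4$, gives TV error at least $\frac1{16}\min\{1,cj\}$.

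Extend either residual by zero to the other states of the original graph. Let $P_B$ be positive on all edges and tend to the deterministic choice of parents. By (2), $P_T$ tends to the terminal law on the tree. By Lemma 3.1, every network in this sequence has both DB loss and FM loss at most $c^2$. ∎

### A.6 Proof of Corollary 3.7

Both rewards have $\log(1/\pi_{\max})=\Theta(n)$. Proposition 3.6 gives the lower bound for FM and for free $P_B$. Bound (1), applied to the binary prefix tree, gives the matching upper bound. For fixed $P_B$ we apply Theorem 3.5, so it remains to estimate $S$.

For the constant reward, put $N=2^n$, so that $K=N/2$. For $\varepsilon\le1/2$,
$$S(\varepsilon)\le(2^\varepsilon-1)+\frac1N\sum_{i=1}^N\big((N/i)^\varepsilon-1\big)\le\varepsilon+\frac\varepsilon{1-\varepsilon}\le3\varepsilon.$$

For the product reward, draw $x=x_i$ from $\pi$. Put $I=-\log\pi(x)$ and $W=I-\log i$. Since $i\,\pi(x_i)\le1$, we have $W\ge0$. Also $\mathbb Ee^W=\sum_i1/i\le1+n$, so $W/\sqrt n\to0$ in probability. The variable $I$ is a sum of $n$ independent, identically distributed, bounded and nonconstant terms. Hence
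$$Z_n=(\log i-\mathbb EI)/\sqrt n$$
converges in law to a nondegenerate centered Gaussian.

For $n\ge4$, Jensen's inequality gives $\mathbb Ee^{2W/\sqrt n}\le(1+n)^{2/\sqrt n}$. Together with Hoeffding's lemma for $I$ and Cauchy–Schwarz, this gives $\mathbb Ee^{|Z_n|}=O(1)$. Since $\log K$ is a median of $\log i$, we also have $(\log K-\mathbb EI)/\sqrt n\to0$. Therefore
$$\mathbb E|\log(i/K)|=\Theta(\sqrt n),\qquad S(1/\sqrt n)=O(1).$$
The function $S$ is convex, vanishes at zero, and satisfies $S(\varepsilon)\ge\varepsilon\,\mathbb E|\log(i/K)|$. It follows that $\min\{1,S(\varepsilon)\}=\Theta(\min\{1,\varepsilon\sqrt n\})$, and Theorem 3.5 completes the proof. ∎
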